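# Soft Features Turn Weighted Sequence Taggers into Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted finite-state taggers can use negative weights to compute distributions that no hidden Markov model computes. We ask whether this advantage survives when the hard input symbols of a stationary tagger are replaced by soft features of a continuous input, and we give an exact criterion. If the ratios between the features are bounded, some finite mixture model has exactly the same input distribution and the same posterior for every tag. If they are unbounded, this fails for a tagger with three states. In particular, every stationary process of finite rank on a finite alphabet becomes a hidden Markov process after an arbitrarily small amount of replacement noise. For one-dependent processes of rank $m\ge4$ and noise level $\delta$, the number of hidden states needed in the worst case is $\Theta(\delta^{-(m-2)/2})$.

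## 1 Introduction

Recasens and Quattoni [18] introduced continuous weighted finite-state sequence taggers (CWFSTs), whose transition matrix is a linear function of features of the current input. They gave two examples. One is the discrete weighted tagger (WFST), which has indicator features and operators of arbitrary sign. The other is a mixture model, which has nonnegative operators and features given by a soft partition of the input space. Their experiments combine signed operators with soft features, and predict each tag from its posterior marginal.

With indicator features, signed operators are strictly more expressive: there are stationary processes of rank three that no finite hidden Markov model generates [8, 12, 14]. This leads to a question about the combination. *If we keep the operators of a stationary stochastic WFST and soften its features, is the result still beyond the reach of mixture models?*

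The answer depends on a single number attached to the features, which we call their softness. It separates the three feature families used in [18]. With cosine or correlation features, of any width, the softened tagger always has the posteriors of a finite mixture model. With squared Euclidean features on inputs of full support, it need not. Likewise, Laplace noise makes every stationary finite-rank process with finitely many real values hidden Markov, and Gaussian noise does not.

Our contributions are the following. (1) We show that positive softness is necessary and sufficient for all softened taggers to have an exact mixture representation of their inputs and tag posteriors. No mixing, ergodicity or genericity is assumed. (2) We extend the positive result to arbitrary stationary CWFSTs observed through noise with bounded likelihood ratios. (3) We show that the input distribution needs only polynomially many states in the inverse softness, and we find the exact exponent for one-dependent processes of rank at least four.

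## 2 Taggers with Softened Inputs

### 2.1 Preliminary: Weighted Taggers and Mixture Taggers

Let $\mathcal X$ be a $\sigma$-finite measure space and $\Sigma$ a finite set of tags. A CWFST with $m$ states has integrable features $\phi_1,\dots,\phi_k$ on $\mathcal X$, vectors $\alpha_1,\alpha_\infty\in\mathbb R^m$ and operators $O_l^\sigma\in\mathbb R^{m\times m}$. It computes

$$f_A(x,y)=\alpha_1^\top A(x_1,y_1)\cdots A(x_T,y_T)\,\alpha_\infty,\qquad A(x,\sigma)=\sum_{l=1}^k\phi_l(x)\,O_l^\sigma .$$

A WFST is the case $\mathcal X=\Delta=\{1,\dots,k\}$ with indicator features. We call a tagger *stationary* if there is a stationary process whose first $T$ pairs have density $f_A$, for every $T$. It is *one-dependent* if, moreover, the pairs before any position are independent of the pairs after it. With a single tag, stationary WFSTs compute exactly the stationary processes of finite rank. We assume $m\ge2$ throughout.

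A *mixture tagger* is a CWFST in which the features are probability densities, the operators are nonnegative and sum to a stochastic matrix, $\alpha_1$ is a probability vector, and $\alpha_\infty=\mathbf 1$. This is the mixture model of [18], except that the probability of a component may depend on the state. Without that dependence the inputs would be i.i.d.

Our lower bounds hold against all *hidden Markov* processes. By this we mean that a finite homogeneous Markov chain, started from any distribution, emits an output on each transition from an arbitrary law attached to that transition.

### 2.2 Softening

Let $A$ be a stationary WFST and let $\Phi=(\phi_1,\dots,\phi_k)$ be probability densities on $\mathcal X$. The *softened tagger* $A^\Phi$ has the vectors and operators of $A$ and the features $\Phi$. It is stationary: one samples $(l_t,y_t)_t$ from $A$ and then draws each $x_t$ independently from $\phi_{l_t}$.

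Write $\bar\phi=\frac1k\sum_l\phi_l$. The *softness* of $\Phi$ is

$$\delta(\Phi)=\max\{\delta\ge0:\ \phi_l\ge\delta\bar\phi\ \text{ almost everywhere, for every } l\}.$$

Two taggers are *marginally equivalent* if they give the same law to $(x_1,\dots,x_T,y_t)$ for all $t\le T$. They then have the same input distribution and the same posteriors $\mathbb P[y_t\mid x]$, so the marginal decoder of [18] makes the same predictions with both.

### 2.3 Some Examples

**Replacement noise.** Take $\mathcal X=\Delta$, $k\ge 2$, and

$$\phi_l(z)=\nu_\delta(z\mid l):=(1-\delta)\,\mathbf 1[z=l]+\delta/k. \tag{1}$$

Each symbol is replaced by a uniform one with probability $\delta$. The softness is $\delta$.

**Soft partitions.** A soft partition $p_l(x)\propto\exp(-d(c_l,x)/\tau)$ with distinct centroids $c_l$, together with an input density $p$, gives densities $\phi_l=p_lp/\int p_lp$. The cosine and correlation distances lie in $[0,2]$, so for them $\delta(\Phi)\ge e^{-4/\tau}$. For the squared Euclidean distance, $\log(\phi_1/\phi_2)$ is a nonconstant affine function. The softness is then zero if $p>0$ on all of Euclidean space, and positive if $p$ has bounded support.

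**Additive noise.** Encode the symbols as distinct real numbers and add independent noise. The softness is positive for Laplace noise and zero for Gaussian noise, at every scale.

The assumption that the operators come from a stochastic WFST matters. For $\delta<1$ the matrix in (1) is invertible, so any WFST can be rewritten with the features (1) without changing the function it computes.

## 3 Mixture Representations of Softened Taggers

We first show that stationarity and finite rank force strong mixing within each of finitely many periodic classes. Soft features then keep the predictive states away from the boundary of the state space, which lets us enclose them in polytopes. The tags are not softened and need a separate argument. We end the section with the converse.

### 3.1 The State Space of a Stationary Tagger

Let $\mathbb P$ be the law on $(\Delta\times\Sigma)^{\mathbb N}$ of a stationary WFST with $m$ states. In Sections 3.1 and 3.2, functions on this sequence space are integrated with respect to $\mathbb P$, and inequalities between them hold almost surely.

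Let $U$ be composition with the shift, an isometry of $L^2(\mathbb P)$, and let $L=U^*$. Then $LU=I$ and $UL$ is an orthogonal projection. The operator $L$ preserves nonnegativity, constants and integrals, and $L(g\cdot Uh)=h\cdot Lg$ for bounded $h$.

For a word $w$ over $\Delta\times\Sigma$, with cylinder set $[w]$, put

$$L_wg=L^{|w|}(\mathbf 1_{[w]}\,g),\qquad G=\operatorname{span}\{L_w1\}_w .$$

We have $L_{wv}=L_vL_w$ and $\sum_{|w|=t}L_w=L^t$, so these operators preserve $G$. Since $0\le L_w1\le1$, the elements of $G$ are bounded. Since $\int_{[v]}L_w1=\mathbb P[wv]$, every linear relation among the forward vectors of the WFST also holds among the functions $L_w1$. Hence $\dim G\le m$.

We use the following theorem of Michałek and Shitov [17]. Let $\mathcal L$ be a space of complex $D\times D$ matrices, and let $\mathcal L^t$ be the span of the products of $t$ of its elements. If some $\mathcal L^t$ contains all matrices, then this happens for some $t=O(D^2\log D)$.

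**Lemma 1.** *There are a finite partition $C_1,\dots,C_r$ of the sequence space into sets of positive probability and a permutation $s$ of $\{1,\dots,r\}$ with the following properties. Put*

$$G_i=\{g\in G: g=0\text{ off }C_i\},\qquad S_i=\{g\in G_i: g\ge0,\ \textstyle\int g=1\},\qquad \pi_i=\mathbf 1_{C_i}/\mathbb P[C_i].$$

*(a) $G=\bigoplus_iG_i$, $\pi_i\in G_i$, and $L_aG_i\subseteq G_{s(i)}$ for every letter $a$.*

*(b) There are a positive integer $n=O(m^3\log m)$ and constants $c,C>0$ such that*

$$c\,\pi_{s^n(i)}\le L^ng\le C\,\pi_{s^n(i)}\qquad\text{for all } i \text{ and all } g\in S_i .$$

*For a one-dependent tagger one can take $n=1$.*

*Proof.* (a) Let $\mathcal E$ be the complex span of the eigenfunctions of $U$. Suppose $Ug=\lambda g$ with $g\ne0$. Then $|\lambda|=1$ and $g=\lambda^tL^tg$ for every $t$. Approximate $g$ within $\varepsilon$ in $L^2$ by a function $g'$ of the first $t$ letters. The function $\lambda^tL^tg'$ lies in the complexification $G_{\mathbb C}$ and is within $\varepsilon$ of $g$. As $G_{\mathbb C}$ is closed, $\mathcal E\subseteq G_{\mathbb C}$.

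Thus $\mathcal E$ is a finite-dimensional space of bounded functions. It contains $1$ and is closed under products and conjugation, so it is spanned by the indicators of a finite partition $C_1,\dots,C_r$. The operator $U$ is an automorphism of this algebra. Hence $U\mathbf 1_{C_{s(i)}}=\mathbf 1_{C_i}$ for some permutation $s$. It follows that $L\pi_i=\pi_{s(i)}$ and

$$L_w(\mathbf 1_{C_i}g)=\mathbf 1_{C_{s^{|w|}(i)}}\,L_wg .$$

Taking $g=1$ and using $\mathbf 1_{C_i}\in G$, we see that $G$ is closed under multiplication by the indicators. This proves (a).

(b) The space $G_{\mathbb C}\cap\mathcal E^\perp$ is invariant under the contraction $L$. If $Lg=\lambda g$ with $|\lambda|=1$, then $\|ULg\|_2=\|g\|_2$, so $g=ULg=\lambda Ug$ and $g\in\mathcal E$. Therefore $L^t\to0$ on $G_{\mathbb C}\cap\mathcal E^\perp$.

Fix $i$, and let $p\le m$ be the length of its cycle under $s$. For $g\in G_i$, the function $g-(\int g)\pi_i$ is orthogonal to $\mathcal E$. So on $G_i$ the operators $L^{pt}$ converge to $\Pi:g\mapsto(\int g)\pi_i$.

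Let $\ell$ be a large multiple of $p$. The functionals $g\mapsto\int L_wg=\int_{[w]}g$ with $|w|=\ell$ span the dual of $G_i$. The spans of $\{L_u1:|u|=\ell\}$ increase with $\ell$, because $L1=1$, and so eventually equal $G$. Projecting onto $G_i$, the functions $L_u\pi_i$ with $|u|=\ell$ span $G_i$. Hence the operators $L_u\Pi L_w$ span $\operatorname{End}(G_i)$. Spanning is an open condition, so the operators $L_uL^{pt}L_w$ also span it for large $t$.

Apply [17] to the span of $\{L_w|_{G_i}:|w|=p\}$. We obtain a multiple $n_i=O(m^3\log m)$ of $p$ such that the words of length $n_i$ span $\operatorname{End}(G_i)$. For $g\in S_i$, the function $\pi_i$ is then a linear combination of the functions $L_wg$ with $|w|=n_i$. Each of these lies between $0$ and $L^{n_i}g$. Thus $L^{n_i}g\ge c(g)\pi_i$ for some $c(g)>0$.

The best constant $c(g)$ is continuous on the compact set $S_i$, so it is bounded away from zero. Taking $n=\max_in_i$ and applying $L^{n-n_i}$ gives the lower bound. The upper bound follows from the equivalence of norms on $G$.

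For a one-dependent tagger, $LL_w1=\mathbb P[w]$, so $Lg=\int g$ on $G$. Then $r=1$ and $n=1$ works. □

### 3.2 Construction of the Mixture Tagger

Fix $\delta\in(0,1)$, and pass the input symbols through the channel (1) to obtain symbols $z_t$. The process $(z_t,y_t)$ has operators

$$B_z^\sigma=\sum_l\nu_\delta(z\mid l)\,L_{(l,\sigma)},\qquad B_z=\sum_\sigma B_z^\sigma .$$

We extend both notations to words by composition, with the first letter acting first. For every letter $z$ and every $g\ge0$,

$$(\delta/k)\,Lg\le B_zg\le Lg. \tag{2}$$

For nonzero $g\ge0$ write $\langle g\rangle=g/\int g$. From here on, constants in bounds on numbers of states may depend on the WFST but not on $\delta$.

**Lemma 2.** *There are finite sets $V_j\subset S_j$ of total size $O(\delta^{-n(m-2)/2})$, a number $\kappa>0$ and a sequence $\varepsilon_N\to0$ with the following properties. Each $V_j$ spans $G_j$ and has $\pi_j$ in its convex hull. Moreover, for every word $z$ of length $N\ge n$ and all $g,g'\in S_i$:*

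*(a) $\langle B_zg\rangle$ is a convex combination of the points of $V_{s^N(i)}$ in which every point has weight at least $\kappa$;*

*(b) $\|\langle B_zg\rangle-\langle B_zg'\rangle\|_1\le\varepsilon_N$.*

*Proof.* Put $\eta=c(\delta/k)^n$ and $S_j(\eta)=\eta\pi_j+(1-\eta)S_j$. By (2) and Lemma 1, for $|z|=n$, $g\in S_i$ and $j=s^n(i)$,

$$\eta\,\pi_j\le B_zg\le C\pi_j,\qquad \textstyle\int B_zg\le1. \tag{3}$$

Applying this to the last $n$ letters shows that $\langle B_zg\rangle\in S_{s^N(i)}(\eta)$ whenever $|z|=N\ge n$.

The convex body $S_j$ has dimension at most $m-1$, and $\pi_j$ lies in its relative interior. By Bronshtein and Ivanov [7], a fixed convex body of dimension $D\ge1$ is within Hausdorff distance $\varepsilon$ of an inscribed polytope with $O(\varepsilon^{-(D-1)/2})$ vertices. Take $\varepsilon$ to be a small constant multiple of $\eta$. Comparing support functions about $\pi_j$, we get a polytope $Q_j$ with $S_j(\eta/2)\subseteq Q_j\subseteq S_j$. If $S_j$ is a point, take $Q_j=S_j$. Let $V_j$ be the vertex set of $Q_j$.

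We have $S_j(\eta)\subseteq\frac\eta2\pi_j+(1-\frac\eta2)Q_j$. Since $\pi_j$ lies in the relative interior of $Q_j$, it is a combination of all the vertices with strictly positive weights. This proves (a), with $\kappa$ independent of $N$.

For (b) we use the Hilbert metric $\log(\operatorname{ess\,sup}(g/g')\cdot\operatorname{ess\,sup}(g'/g))$ on the nonnegative cone of each $G_j$. Birkhoff's theorem [4] says that a positive linear map whose image has diameter at most $H$ contracts this metric by the factor $\tanh(H/4)$. By (3), it applies to every word of length $n$, with $H=2\log(C/\eta)$. The distance between $B_zg$ and $B_zg'$ therefore tends to zero uniformly as $N\to\infty$. Two probability densities at Hilbert distance $\vartheta$ are within $e^\vartheta-1$ in $L^1$. □

**Theorem 1.** *Let $A$ be a stationary WFST with $m$ states, and suppose $\delta(\Phi)\ge\delta$ for some $\delta\in(0,1)$. Then $A^\Phi$ is marginally equivalent to a stationary mixture tagger whose features have the same linear span as $\Phi$. The input distribution alone has such a representation with $O(\delta^{-n(m-2)/2})$ states, where $n$ is as in Lemma 1.*

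*Proof.* The functions $\phi'_z=(\phi_z-\delta\bar\phi)/(1-\delta)$ are probability densities, and $\phi_l=\sum_z\nu_\delta(z\mid l)\phi'_z$. Hence $A^\Phi$ is obtained from the process $(z_t,y_t)$ by drawing $x_t$ from $\phi'_{z_t}$. It suffices to represent the discrete process and then attach the features $\phi'_z$.

*Inputs.* Cut time into blocks of length $N\ge n$, and let $V=\bigcup_jV_j$. For $h\in V_i$ and $z\in\Delta^N$, Lemma 2(a) gives nonnegative numbers $K_z(h,h')$, supported on $h'\in V_{s^N(i)}$, such that

$$\sum_{h'}K_z(h,h')\,h'=B_zh,\qquad K_z(h,h')\ge\kappa\int B_zh\quad(h'\in V_{s^N(i)}). \tag{4}$$

Integrating and summing over $z$ gives $\sum_{z,h'}K_z(h,h')=1$. The constant function $1=\sum_j\mathbb P[C_j]\pi_j$ is a convex combination $\sum_h\rho(h)h$ of the points of $V$.

Draw $h_0$ from $\rho$. For $b=1,2,\dots$, draw the block $z^b$ and the point $h_b$ with probability $K_{z^b}(h_{b-1},h_b)$. By induction from (4),

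$$\sum_h\Pr[z^1,\dots,z^b,\ h_b=h]\;h=B_{z^b}\cdots B_{z^1}1. \tag{5}$$

Integrating shows that the symbols $z_t$ have the right law.

For the state bound take $N=n$, and emit each block one letter at a time while remembering $h_{b-1}$ and the letters already emitted. This uses at most $nk^n|V|$ states.

*Tags.* The operators $B_z^\sigma$ need not preserve the polytopes. We therefore choose the tags of a block only after the following block has been drawn.

For each $j$, fix a linear map $D_j:G_j\to\mathbb R^{V_j}$ with $\sum_hD_j(g)(h)\,h=g$. Choose $N$ so large that $\|g\|_1\le\varepsilon_N$ implies $\|D_j(g)\|_\infty\le\kappa$ for all $j$.

Fix $h\in V_i$ and two blocks $z,z'$, and put $j=s^{2N}(i)$. For $h''\in V_j$ and $y\in\Sigma^N$ define

$$W(h'')=\sum_{h'}K_z(h,h')K_{z'}(h',h''),\qquad u=B_{z'}B_zh,\qquad u_y=B_{z'}B_z^yh .$$

Let $p=\int u>0$ and $p_y=\int u_y$. By (4), $\sum_{h''}W(h'')h''=u$ and $W(h'')\ge\kappa p$. Also $\sum_yu_y=u$. Put $W_y=0$ if $p_y=0$, and otherwise

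$$W_y=p_y\Big(W/p+D_j\big(\langle u_y\rangle-\langle u\rangle\big)\Big).$$

Both $u_y$ and $u$ are images under $B_{z'}$ of nonnegative elements of $G_{s^N(i)}$. Lemma 2(b) and the choice of $N$ therefore give $W_y\ge0$. By linearity,

$$\sum_yW_y=W,\qquad \sum_{h''}W_y(h'')\,h''=u_y. \tag{6}$$

Given all the blocks $z^b$ and points $h_b$, draw the tag blocks independently. Give $y^b$ the value $y$ with probability $W_y(h_{b+1})/W(h_{b+1})$, computed from $(h,z,z')=(h_{b-1},z^b,z^{b+1})$. These probabilities sum to one by (6), and they do not depend on $h_b$.

To find the joint law of the inputs and $y^b$, sum out the other tag blocks and $h_b$. In the induction that gave (5), the two steps $b$ and $b+1$ are replaced by the single kernel $W_y$. By (6), for $b'>b$,

$$\Pr[z^1,\dots,z^{b'},\ y^b=y]=\int B_{z^{b'}}\cdots B_{z^{b+1}}\,B_{z^b}^{y}\,B_{z^{b-1}}\cdots B_{z^1}1 .$$

This is the correct probability.

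The constructed pair $(z_t,y_t)$ is a function of a finite homogeneous Markov chain. Its state is $(h_{b-1},z^b,h_b,z^{b+1},h_{b+1},y^b)$ together with the position of $t$ in block $b$. This defines a mixture tagger.

*Stationarity.* The target process is stationary. So either chain above still gives the required laws when it is started from its own distribution at any later time. The same holds for averages of these distributions and for their limits. The Cesàro limit is an invariant distribution, and we start from it. □

The theorem extends to taggers whose inputs were continuous to begin with.

**Corollary 1.** *Let $A$ be any stationary CWFST. Replace each input $a$ by an independent sample from a density $q(\cdot\mid a)$, where $q(x\mid a)\le C_q\,q(x\mid a')$ for all $x,a,a'$ and some constant $C_q$. The resulting tagger is marginally equivalent to a stationary mixture tagger.*

*Proof.* We may assume that the features $\chi_i$ of $A$ are linearly independent in $L^1$. For bounded $\xi$, the matrix $A^\sigma[\xi]=\int\xi(a)A(a,\sigma)\,da$ depends only on the vector $[\xi]=(\int\xi\chi_i)_i$. The map $\xi\mapsto[\xi]$ is onto, so $\mathcal C=\{[\xi]:\inf\xi>0\}$ is an open convex cone.

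The set $\{[\xi]:C_q^{-1}\le\xi\le C_q\}\subset\mathcal C$ is compact, as the image of a weak-* compact set. It therefore lies in the convex hull of finitely many points $[\xi_1],\dots,[\xi_J]$ with $\inf\xi_z>0$. Fix $a_0$ and triangulate this hull. We obtain measurable functions $\lambda_z\ge0$ with

$$[q(x\mid\cdot)]=\sum_z\lambda_z(x)[\xi_z],\qquad\sum_z\lambda_z(x)=q(x\mid a_0).$$

Discard the indices with $\int\lambda_z=0$, and let $J$ count the rest. Rescale each pair $\lambda_z,\xi_z$ so that $\lambda_z$ is a density and the first identity is unchanged. Integrating it over $x$ gives $\sum_z[\xi_z]=[1]$.

Choose $\varepsilon\in(0,1)$ with $\xi_z\ge\varepsilon/J$ for all $z$, and set

$$O_z^\sigma=A^\sigma\big[(\xi_z-\varepsilon/J)/(1-\varepsilon)\big].$$

The WFST with these operators is nonnegative, since its values are integrals of $f_A$ against nonnegative functions. It is stationary, since $\sum_zO_z^\sigma=A^\sigma[1]$. The noisy tagger is its softening by the features $(1-\varepsilon)\lambda_z+\varepsilon\bar\lambda$, which have softness at least $\varepsilon$. Theorem 1 applies. □

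### 3.3 Positive Softness Is Necessary

We use a standard consequence of Perron–Frobenius theory [3, 15]. Call $\mu\ne0$ a *root* of a linear recurrence sequence $(p_t)$ if $1/\mu$ is a pole of its generating function. Its *growth rate* is $\limsup p_t^{1/t}$.

**Lemma 3.** *For each $M$ there is a compact set $\Theta_M\subset\mathbb C$, whose points of modulus one are roots of unity, with the following property. Suppose $p_t=a^\top P^t\mathbf 1$, where $a$ and $P$ are nonnegative and of dimension $M$. If $(p_t)$ has growth rate $\varrho>0$ and a root $\mu$, then $\mu/\varrho\in\Theta_M$.*

*Proof.* Let $\Theta_M$ be the set of eigenvalues of substochastic matrices of order at most $M$. It is compact, and its points of modulus one are roots of unity by the Perron–Frobenius theorem.

Delete the states that cannot be reached from the support of $a$. The remaining matrix has spectral radius $\varrho$, and $\mu$ is an eigenvalue of one of its irreducible diagonal blocks. Conjugation by the diagonal matrix of its Perron vector turns that block into a stochastic matrix times a number at most $\varrho$. □

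**Theorem 2.** *If $\delta(\Phi)=0$, there is a stationary WFST $A$ with three states such that the input process of $A^\Phi$ is not hidden Markov.*

*Proof.* Necessarily $k\ge2$. After renumbering the features, the sets $E_j=\{\bar\phi>0,\ \phi_1\le\bar\phi/j\}$ have positive measure for all $j\ge2$. Let $\psi$ be the average of $\phi_2,\dots,\phi_k$. Then $\varepsilon_j=\int_{E_j}\phi_1/\int_{E_j}\psi$ tends to zero.

We use a renewal process of the kind introduced in [8, 12]. The sequence $r_t=4^{-t}(2+\cos t)/3$ is positive and decreasing, with $r_0=1$. Write $r_t=a^\top R^tb$, where $R$ is a real $3\times3$ matrix with eigenvalues $1/4$ and $e^{\pm\mathrm i}/4$. Use a single tag, and define

$$O_1=(I-R)\,b\,a^\top,\qquad O_l=\frac R{k-1}\ \ (l\ge2),\qquad \alpha_1^\top=\frac{a^\top(I-R)^{-1}}{\sum_tr_t},\qquad\alpha_\infty=b .$$

Up to normalization, each value of this WFST is a product of factors of the forms $r_t$, $r_t-r_{t+1}$ and $\sum_{t'\ge t}r_{t'}$. These are nonnegative. The matrix $\sum_lO_l$ fixes $\alpha_1^\top$ and $\alpha_\infty$, and $\alpha_1^\top\alpha_\infty=1$. So $A$ is stationary.

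Under $A^\Phi$,

$$\Pr[x_1,\dots,x_t\in E_j]=\Big(\int_{E_j}\psi\Big)^t\,\alpha_1^\top(R+\varepsilon_jO_1)^t\alpha_\infty. \tag{7}$$

The eigenvalues of $R$ are simple, and each appears with a nonzero coefficient in $\alpha_1^\top R^t\alpha_\infty\propto\sum_{t'\ge t}r_{t'}$. Simple eigenvalues and their spectral projections vary continuously. For large $j$, the sequence (7) therefore has a root $\mu_j$ and a growth rate $\varrho_j$ with $\mu_j/\varrho_j\to e^{\mathrm i}$.

If the inputs were hidden Markov with $M$ states, each sequence (7) would have the form in Lemma 3. Compactness would give $e^{\mathrm i}\in\Theta_M$, but $e^{\mathrm i}$ is not a root of unity. □

The same renewal process shows that two other features of Theorem 1 are needed.

**Marginal equivalence cannot be replaced by equality of joint laws.** Let the tags follow the renewal process, and let the inputs be i.i.d. and independent of them. Softening leaves the tag process unchanged, and it is not hidden Markov by Lemma 3. If the tags also pass through a strictly positive channel, the whole joint law does become hidden Markov, by Theorem 1 over the alphabet $\Delta\times\Sigma$.

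**Stationarity cannot be dropped.** Consider the binary process that begins with a run of zeros, of length at least $t$ with probability $r_t$, and then emits ones forever. It has rank at most four. After replacement noise of level $\delta$, the probability $p_t$ of $t$ initial zeros satisfies

$$p_{t+1}-\tfrac\delta2\,p_t=(1-\delta)\big(1-\tfrac\delta2\big)^t\,r_{t+1}.$$

For $\delta<2/5$, this sequence has growth rate $\varrho=(1-\delta/2)/4$ and the root $\varrho e^{\mathrm i}$. By Lemma 3, the noisy process is not hidden Markov.

## 4 The Number of States

For one-dependent processes, Theorem 1 gives $O(\delta^{-(m-2)/2})$ states. We now prove a matching lower bound. Counting the vertices of a polytope does not suffice, because the states of a competing model need not lie in the span of the predictive states, and they may anticipate future symbols.

We use the spectral gap theorem of Drinfeld, Margulis and Sullivan (see [16]). For each $d\ge3$ there is a finite family of rotations of $\mathbb R^d$ whose averaging operator has norm less than one on the mean-zero functions in $L^2(S^{d-1})$.

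**Theorem 3.** *For every $m\ge4$ there is a one-dependent stationary process of rank at most $m$, on a finite alphabet, with the following property. After replacement noise of level $\delta$, its smallest hidden Markov model has $\Theta(\delta^{-(m-2)/2})$ states as $\delta\to0$.*

*Proof.* Let $d=m-1$. Let $\Gamma$ consist of a family of rotations as above together with their negatives. Its matrices sum to zero, and its averaging operator $\mathcal P$ has norm $\lambda<1$ on mean-zero functions. Points of $\mathbb R^d$ are row vectors, and the sphere carries its uniform probability measure.

*The process.* There is one letter for each $g\in\Gamma$, and one for each pair $(v,v')$ of vectors from $\{\pm e_1,\dots,\pm e_d\}$. With $k$ letters in all, put

$$O_g=\tfrac1k(1\oplus g),\qquad O_{(v,v')}=\tfrac1k(1,v)^\top(1,v'),\qquad\alpha_1=\alpha_\infty=(1,0)^\top .$$

These operators preserve the cone $\{(t,u):|u|\le t\}$ and sum to $\alpha_\infty\alpha_1^\top$. They therefore define a stationary one-dependent process, and Theorem 1 gives the upper bound.

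Suppose that a hidden Markov model with $M$ states generates the noisy process, and that $\delta\le1/2$. Let $j$ be a constant to be chosen below, and put $N=\lfloor1/(j\delta)\rfloor$ and $T=jN$. Index the symbols from zero, and let $h_t$ be the hidden state after $z_t$ is emitted. For the rest of the proof, condition on the event that

- $z_0=(e_1,e_1)$;
- $z_1,\dots,z_T$ are letters $g_1,\dots,g_T$ of $\Gamma$;
- $z_{T+1}$ is a pair $(v,v')$.

This event is a product of conditions on single symbols, so past and future remain independent given $h_t$.

Put $u_t=e_1g_1\cdots g_t$. The noisy operators are $(1-\delta)O_z+\frac\delta k\alpha_\infty\alpha_1^\top$. Multiplying them shows that the probability of such a word is proportional to $1+(1-\delta)^{T+2}\,u_T\cdot v$. Hence the $g_t$ are independent and uniform, and

$$\mathbb E[u_T\cdot v]=(1-\delta)^{T+2}/d\ \ge\ \gamma:=1/(16d). \tag{8}$$

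*The hidden states follow an approximate orbit.* Define $a_t(h)=\mathbb E[u_t\mid h_t=h]$. Let $\mathcal F_t$ be generated by $h_t,z_{t+1},h_{t+1},\dots,z_{T+1}$. By conditional independence,

$$Z_t:=\mathbb E[u_T\mid\mathcal F_t]=a_t(h_t)\,g_{t+1}\cdots g_T .$$

As $t$ decreases from $T$ to $0$, this is a martingale in the unit ball. The scalar process $Z_t\cdot v$ is also a martingale. It is at most one, and its mean is at least $\gamma$ by (8). Stopping it when it first falls to $\gamma/2$ or below shows that it stays above $\gamma/2$ with probability at least $\gamma/2$.

Martingale increments are orthogonal, so $\mathbb E\sum_{i=1}^N|Z_{(i-1)j}-Z_{ij}|^2\le1$. By Markov's inequality, with probability at least $\gamma/4$ we have both

$$\min_t|Z_t|\ge\gamma/2\qquad\text{and}\qquad\sum_{i=1}^N|Z_{(i-1)j}-Z_{ij}|^2\le4/\gamma. \tag{9}$$

Put $r=N^{-1/2}$ and fix a maximal $r$-separated subset of the sphere. For $0\le i\le N$, round the direction of each nonzero vector $a_{ij}(h)$ to a nearest point of this subset. This gives a deterministic set $F_i$ of at most $M$ points.

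Let $R_i=g_{(i-1)j+1}\cdots g_{ij}$. On the event (9), let $p_i\in F_i$ be the rounded direction of $a_{ij}(h_{ij})$. The inequality $\big|a/|a|-a'/|a'|\big|\le2|a-a'|/|a|$ gives

$$|p_{i-1}R_i-p_i|\le2r+(4/\gamma)\,|Z_{(i-1)j}-Z_{ij}| .$$

By Cauchy–Schwarz, on the event (9),

$$\sum_{i=1}^N|p_{i-1}R_i-p_i|/r\le C_1N,\qquad C_1=2+8\gamma^{-3/2}. \tag{10}$$

*Small sets rarely contain an approximate orbit.* Define matrices indexed by $F_{i-1}\times F_i$:

$$\Lambda_i(p,p')=\mathbb E\exp(-|pR_i-p'|/r).$$

The $R_i$ are independent. Summing over all paths in $F_0\times\dots\times F_N$ and using (10), we get

$$\tfrac\gamma4\,e^{-C_1N}\ \le\ \mathbf 1^\top\Lambda_1\cdots\Lambda_N\mathbf 1\ \le\ M\prod_{i=1}^N\|\Lambda_i\|. \tag{11}$$

It remains to bound the operator norms. The open caps of radius $r/2$ around the separated points are disjoint and have a common measure $\omega=\Theta(r^{d-1})$. Let $\mathcal K$ be the integral operator on the sphere with kernel $\exp(-|x-x'|/r)$. Its row integrals are all equal, and are at most $C_0\omega$ for a constant $C_0$ depending only on $d$. The same bound holds for its norm.

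Take nonnegative unit vectors $\xi\in\mathbb R^{F_{i-1}}$ and $\zeta\in\mathbb R^{F_i}$. Let $f$ and $f'$ be the functions that take these values on the corresponding caps and vanish elsewhere. Both have $L^2$ norm $\sqrt\omega$ and integral at most $\omega\sqrt M$. Moving $p$ and $p'$ within their caps changes $|pR_i-p'|$ by at most $r$. Therefore

$$\xi^\top\Lambda_i\zeta\ \le\ \frac e{\omega^2}\int f\cdot\mathcal P^j\mathcal Kf'\ \le\ \frac{eC_0}{\omega}\Big(\int f\int f'+\lambda^j\|f\|_2\|f'\|_2\Big)\ \le\ eC_0\,(M\omega+\lambda^j).$$

Since $\Lambda_i$ is nonnegative, this bounds $\|\Lambda_i\|$.

The constants $C_0$ and $C_1$ do not depend on $j$, so we can choose $j$ with $eC_0\lambda^j\le e^{-C_1}/4$. If $M\omega<1$, then $M$ is bounded by a polynomial in $N$, and $(4M/\gamma)^{1/N}\le2$ for small $\delta$. In that case (11) gives $eC_0M\omega\ge e^{-C_1}/4$. So in all cases

$$M=\Omega(1/\omega)=\Omega\big(N^{(d-1)/2}\big)=\Omega\big(\delta^{-(m-2)/2}\big).\qquad\square$$

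## 5 Related Work

Finite rank does not imply a finite hidden Markov model. The renewal counterexamples are due to Fox and Rubin [12] and to Dharmadhikari and Nadkarni [8], and Jaeger's probability clock [14] uses the same irrational rotation. Heller [13] characterized hidden Markov processes by the existence of an invariant polyhedral cone; see [5] for a survey. The input part of our construction produces such a cone.

The closest positive results are those of Anderson [2] and Vidyasagar [19]. They construct hidden Markov realizations using contraction and polyhedral approximation, and we use both ideas. Anderson assumes that a realization exists. Vidyasagar assumes mixing, a uniform forgetting property and an additional condition on a cone. Theorem 1 assumes nothing about the source beyond stationarity and finite rank. Its one hypothesis is on the features, and Theorem 2 shows that this hypothesis is necessary. It also reproduces the posteriors of noiseless tags, whose joint law may have no hidden Markov model at all. Work on approximation by hidden Markov models, such as [11], does not seek equality of distributions.

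Fanizza, Lumbreras and Winter [9] found processes of finite rank that have no finite-dimensional quantum model either. They also bounded from below the classical memory of noisy versions of particular qubit processes. Theorem 1 shows that every stationary example of either kind acquires a finite classical model under any positive replacement noise on its outputs. Theorem 3 gives matching upper and lower bounds on the memory, for every $m\ge4$.

The decomposition in Lemma 1 is in the spirit of Bradley's work on $\psi$-mixing [6] and of the periodic decomposition of finitely correlated states [10]. The bound on $n$ comes from the quantum Wielandt inequality [17]. The norm estimate in Theorem 3 adapts the argument of Ajtai, Komlós and Szemerédi [1] that a walk on an expander rarely stays in a small set.

## 6 Conclusions

For softened stationary taggers decoded by marginals, negative weights can give input distributions or posteriors beyond the reach of mixture models exactly when the softness of the features is zero. When it is positive, the advantage that remains is one of size. A process with $m$ signed states can require on the order of $\delta^{-(m-2)/2}$ nonnegative ones.

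Two quantitative questions remain open. For general processes of rank $m\ge4$, our bounds place the worst exponent between $(m-2)/2$ and $O(m^4\log m)$. Also, our construction for the tags stores long blocks, and we have not shown that the posteriors can be reproduced with a number of states polynomial in $1/\delta$.
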